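\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\id}{\mathcal{I}_d}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\mse}{\mathrm{m.s.e.}}
\newcommand{\uopt}{u^{\mathrm{opt}}}
\newcommand{\MPPI}{\mathrm{MPPI}}
\newcommand{\IPS}{\mathrm{IPS}}
\newcommand{\SN}{\mathrm{SN}}

\title{A Short Error Analysis of Two Sampling Algorithms
for Stochastic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is a result of Joshi, Taghvaei and Mehta on
the mean square error of model predictive path integral (MPPI) control
and of an interacting particle system (IPS) in a single-stage control
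problem. A short proof is given. The IPS bound follows, with a better
constant, from one pathwise inequality. The MPPI formula follows by
evaluating an identity between Gaussian densities at the origin, which
also corrects the exponent originally printed. That formula concerns
exactly normalized weights. For self-normalized weights it is shown to
fail at finite sample size, and its large-sample counterpart is proved.
\end{abstract}

\section{Introduction}

Let $\gamma$ be a probability measure on $\R^d$ and let $c\ge0$ be a
cost. The Gibbs measure
\begin{equation}\label{eq:gibbs}
\mu^{\mathrm{opt}}(\ud x):=\frac{e^{-c(x)}\gamma(\ud x)}{\gamma(e^{-c})}
\end{equation}
can be approximated from samples in two ways. One may keep the samples
fixed and weight them, as in model predictive path integral (MPPI)
control \cite{williams}. Or one may keep the weights equal and move the
samples, as in an interacting particle system (IPS) of ensemble Kalman
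type \cite{evensen}.

Joshi, Taghvaei and Mehta \cite{jtm} compared the two approaches on the
stochastic optimal control problem (SOCP)
\begin{subequations}\label{eq:socp}
\begin{align}
\min_{u\in\R^d}\quad&\E\left[\tfrac12|X_1|^2+\tfrac12|u|^2\right]\\
\text{s.t.}\quad&X_1=x_0+u+V_1,\quad V_1\sim\normal(0,\id),
\end{align}
\end{subequations}
with $x_0\in\R^d$ given. Their main result \cite[Prop.~6]{jtm} has two
parts. The first is a formula for the mean square error of MPPI with
$N$ samples, which is exponential in $d$. The second is the bound
$2d/N+\frac54|x_0|^2$ for the IPS.

\subsection{Aims and contributions}

The aim is to prove both parts, for all values of the parameters, with
as little computation as possible.
\begin{enumerate}
\item For MPPI, the proof in \cite{jtm} evaluates two Gaussian
integrals and then combines them. Here neither is evaluated.
Multiplication by the weight steps through a family of three Gaussian
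densities, and the one unknown constant is read off at $x=0$.
\item For the IPS, the proof in \cite{jtm} expands the square of a
three-term sum, appeals to independence for the cross terms, and states
two matrix lemmas. Here the error is an interpolation between two
Gaussian vectors. There are no cross terms, and nothing about the law
of the gain is needed. The constant $\frac54$ improves to $\frac12$.
\end{enumerate}

The MPPI statement of \cite{jtm} is not correct as printed, and two
amendments are necessary. It must refer to the exactly normalized
weights that are substituted at the start of its proof
\cite[(18)]{jtm}. Its exponent must also be changed, except in the case
simulated there. Both points are established in
Rmks.~\ref{rmk:exponent} and~\ref{rmk:weights}. The amended statement
remains an exact equality for every $N$ and $d$.

\subsection{Related literature}

Exact normalization was used by Taghvaei and Mehta \cite[Sec.~V]{tm} to
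compare importance sampling with the feedback particle filter. The role
of the second moment of the weight is explained in \cite{agapiou}. Its
value for Gaussian measures is known \cite[Prop.~2.4]{sw}, so no
novelty is claimed for the constant $C$ below. Finding a normalizing
constant by evaluating densities at one point is Besag's candidate's
formula \cite{besag}. The reduction of the MPPI error to a one-sample
variance, and the fact that the gain has spectrum in $[0,1]$, are
shared with \cite{jtm}.

Non-asymptotic bounds for general ensemble Kalman updates appear in
\cite{ags}. The sequel \cite{sequel} to \cite{jtm} treats multi-step
control and reports polynomial against exponential growth of the error
for linear quadratic problems \cite[Prop.~5.2]{sequel}. Its IPS has a
different gain, which inverts the empirical covariance of simulated
observations. The comparison of proofs made here is with \cite{jtm}
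only.

The asymptotic variance of self-normalized importance sampling is
classical \cite{geweke}, and it is computed for linear quadratic MPPI
in \cite{laguerre}. The supplementary Prop.~\ref{prop:sn} is an
instance of this theory. Its proof follows the method for moments of a
ratio in \cite{dl} and \cite[Thm.~2.3]{agapiou}. None of these results
is assumed below.

\subsection{Outline}

Sec.~\ref{sec:gibbs} relates \eqref{eq:socp} to \eqref{eq:gibbs}.
Sec.~\ref{sec:alg} describes the algorithms and states the main result,
Prop.~\ref{prop:main}. Its entire proof is App.~\ref{app:main}.

\textbf{Notation:} $\normal(m,\Sigma)$ is the Gaussian law with mean
$m$ and covariance $\Sigma$. Its second moment is
$|m|^2+\operatorname{tr}\Sigma$. The identity matrix is $\id$, and
$\|\xi\|_r:=(\E|\xi|^r)^{1/r}$.

\section{The Gibbs measure in control and filtering}
\label{sec:gibbs}

The objective in \eqref{eq:socp} is $|u+x_0/2|^2$ plus a constant, so
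the optimal control is
\[
\uopt=-\frac{x_0}{2}.
\]
With the uncontrolled law $\gamma=\normal(x_0,\id)$ and
$c(x)=\frac12|x|^2$, the measure \eqref{eq:gibbs} is
$\normal(x_0/2,\frac12\id)$. By Bayes' rule, this is also the posterior
of $Y_0\sim\gamma$ given the observation $Y_0+W=0$, where
$W\sim\normal(0,\id)$ is independent of $Y_0$. Each algorithm estimates
the mean of this measure and subtracts $x_0$. Its error is therefore
the estimated mean minus $x_0/2$.

\section{Sampling algorithms and their errors}
\label{sec:alg}

\subsection{MPPI}

Fix a nominal control $\bar u\in\R^d$ and draw $X^1,\dots,X^N$ i.i.d.\
from $\normal(x_0+\bar u,\id)$. The importance weight is
\begin{equation}\label{eq:eta}
\eta(x):=\frac{\exp(-\frac12|x+\bar u|^2)}
{\E\exp(-\frac12|X^1+\bar u|^2)}.
\end{equation}
The exactly normalized and the self-normalized controls are
\begin{align}
u^{(N)}_{\MPPI}&:=\frac1N\sum_{i=1}^N\eta(X^i)X^i-x_0,
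\label{eq:mppi}\\
u^{(N)}_{\SN}&:=\frac{\sum_{i=1}^N\eta(X^i)X^i}
{\sum_{i=1}^N\eta(X^i)}-x_0.\label{eq:sn}
\end{align}
In \cite{jtm}, \eqref{eq:sn} is implemented and \eqref{eq:mppi} is
analyzed.

\subsection{Interacting particle system (IPS)}

Let $N\ge2$. Draw $Y_0^1,\dots,Y_0^N$ from $\normal(x_0,\id)$ and
$W^1,\dots,W^N$ from $\normal(0,\id)$, all independently. Write
$\hat Y$ and $\hat W$ for the two sample means. The gain is
$L:=\Sigma(\Sigma+\id)^{-1}$, where
\[
\Sigma:=\frac1{N-1}\sum_{i=1}^N(Y_0^i-\hat Y)(Y_0^i-\hat Y)^\top.
\]
The particles move to $Y_1^i:=Y_0^i-L(Y_0^i+W^i)$, and the control is
\begin{equation}\label{eq:ips}
u^{(N)}_{\IPS}:=\frac1N\sum_{i=1}^NY_1^i-x_0.
\end{equation}

\subsection{Dependence of the error on dimension}

For each of the three controls, set
$\mse_*:=\E|u_*^{(N)}-\uopt|^2$. Define also
\begin{equation}\label{eq:C}
C:=\Big(\frac43\Big)^{d/2}\exp\Big(\frac{|x_0+2\bar u|^2}{6}\Big).
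\end{equation}

\begin{proposition}\label{prop:main}
Let $d\ge1$ and $x_0,\bar u\in\R^d$.
\begin{enumerate}
\item For the MPPI control \eqref{eq:mppi} and every $N\ge1$,
\begin{equation}\label{eq:main-mppi}
\mse_{\MPPI}=\frac CN\Big(\Big|\frac{\bar u-x_0}{3}\Big|^2
+\frac d3\Big)-\frac{|x_0|^2}{4N}.
\end{equation}
\item For the IPS control \eqref{eq:ips} and every $N\ge2$,
\begin{equation}\label{eq:main-ips}
\mse_{\IPS}\le\frac{2d}{N}+\frac12|x_0|^2.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
Given in App.~\ref{app:main}.
\end{proof}

\begin{remark}[The exponent]\label{rmk:exponent}
The formula in \cite[Prop.~6]{jtm} is \eqref{eq:main-mppi} with
$|x_0+2\bar u|^2$ in \eqref{eq:C} replaced by
\begin{align*}
&4|\bar u|^2+7|x_0|^2+|x_0+\bar u|^2\\
&\qquad=|x_0+2\bar u|^2+6|x_0|^2+|x_0-\bar u|^2.
\end{align*}
(An unbarred $u$ in that formula is read as $\bar u$.) By
Prop.~\ref{prop:main}, the printed expression is thus always an upper
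bound for $\mse_{\MPPI}$, and is exact if and only if $x_0=\bar u=0$.
As a check, the factor $e^{-r_2}r_1^{-2}3^{-d/2}$ in
\cite[App.~VII]{jtm} equals $C$ once the sign of $|x_0|^2/4$ in $r_1$
is reversed.
\end{remark}

\begin{remark}[The weights]\label{rmk:weights}
With either exponent, the formula fails for \eqref{eq:sn}. Take
$x_0=\bar u=0$, where both versions give $(4/3)^{d/2}d/(3N)$. The error
of \eqref{eq:sn} is then a convex combination of the $X^i$, so
$\mse_{\SN}\le\sum_i\E|X^i|^2=Nd$. For any $N$, this is smaller than
the formula as soon as $(4/3)^{d/2}>3N^2$.
\end{remark}

For the self-normalized control, the exponential factor appears in the
limit of many samples. The next result is not used in the proof of
Prop.~\ref{prop:main}.

\begin{proposition}\label{prop:sn}
For fixed $d$, $x_0$ and $\bar u$,
\[
\lim_{N\to\infty}N\,\mse_{\SN}
=C\Big(\frac{|x_0+2\bar u|^2}{36}+\frac d3\Big).
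\]
In particular, $\mse_{\SN}/\mse_{\MPPI}\to1$ when $x_0=0$.
\end{proposition}
\begin{proof}
Given in App.~\ref{app:sn}.
\end{proof}

\section{Conclusion}

Each scaling law has a one-line cause. The MPPI weight raises the
precision of a Gaussian from $1$ to $2$ to $3$, which produces the
factor $(2^2/(1\cdot3))^{d/2}$. The IPS interpolates between two sample
means, each of total variance $d/N$. The second argument uses the
symmetry of the gain, and would need modification for a general
observation matrix.

\appendices

\section{Proof of Prop.~\ref{prop:main}}
\label{app:main}

\noindent\textbf{MPPI:}
Let $p_1,p_2,p_3$ be the densities of
\[
\normal(x_0+\bar u,\id),\quad
\normal\big(\tfrac{x_0}{2},\tfrac12\id\big),\quad
\normal\big(\tfrac{x_0-\bar u}{3},\tfrac13\id\big).
\]
Up to factors that do not depend on $x$,
\begin{align*}
p_k(x)&\propto\exp\big(-\tfrac k2|x|^2+x^\top(x_0+(2-k)\bar u)\big),\\
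\eta(x)&\propto\exp\big(-\tfrac12|x|^2-x^\top\bar u\big).
\end{align*}
So $\eta p_k\propto p_{k+1}$ for $k=1,2$. Since $\eta p_1$ has integral
one, it equals $p_2$. Then $\eta^2p_1=p_2^2/p_1$ is a multiple of
$p_3$, and the multiple is
\[
\frac{p_2(0)^2}{p_1(0)p_3(0)}
=\Big(\frac43\Big)^{\frac d2}
e^{-\frac{|x_0|^2}{2}+\frac{|x_0+\bar u|^2}{2}
+\frac{|x_0-\bar u|^2}{6}}=C.
\]
We have shown that
\begin{equation}\label{eq:tilt}
\eta p_1=p_2,\qquad \eta^2p_1=Cp_3.
\end{equation}
Hence the i.i.d.\ vectors $\eta(X^i)X^i$ have mean $x_0/2$ and second
moment $C\big(|\frac{x_0-\bar u}{3}|^2+\frac d3\big)$. The control
\eqref{eq:mppi} is unbiased, and its total variance is
\eqref{eq:main-mppi}.

\medskip
\noindent\textbf{IPS:}
The vectors $a:=\hat Y-x_0/2$ and $b:=\hat W+x_0/2$ both have law
$\normal(x_0/2,\id/N)$. Averaging the particle update gives
\[
\varepsilon:=u^{(N)}_{\IPS}-\uopt=(\id-L)a-Lb.
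\]
Fix a realization and an orthonormal eigenbasis of $\Sigma\succeq0$.
In this basis $L$ is diagonal with entries $\lambda_j\in[0,1]$, so
$\varepsilon_j=(1-\lambda_j)a_j-\lambda_jb_j$ lies between $a_j$ and
$-b_j$. Thus $\varepsilon_j^2\le a_j^2+b_j^2$, and summing over $j$,
\[
|\varepsilon|^2\le|a|^2+|b|^2.
\]
Each term on the right has expectation $d/N+|x_0|^2/4$, which proves
\eqref{eq:main-ips}.\qed

\begin{remark}
One further fact halves the bound \eqref{eq:main-ips}: the sample mean
and sample covariance of i.i.d.\ Gaussian vectors are independent.
Consequently $(L,a)$ and $(L,b)$ have the same law. Convexity of the
square, applied in each coordinate above, gives
\[
|\varepsilon|^2\le|a|^2-a^\top La+b^\top Lb.
\]
The last two terms cancel in expectation, so
$\mse_{\IPS}\le d/N+|x_0|^2/4$.
\end{remark}

\section{Proof of Prop.~\ref{prop:sn}}
\label{app:sn}

Put $\xi^i:=X^i-x_0/2$ and
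\[
S:=\frac1N\sum_{i=1}^N\eta(X^i)\xi^i,\qquad
D:=\frac1N\sum_{i=1}^N\big(1-\eta(X^i)\big).
\]
The error $\varepsilon:=u^{(N)}_{\SN}-\uopt$ equals $S/(1-D)$, so
\[
\varepsilon=S+D\varepsilon=S+DS+D^2\varepsilon.
\]
The summands of $S$ and of $D$ are i.i.d., bounded by \eqref{eq:eta},
and centered by \eqref{eq:tilt}. When $\E|S|^4$ or $\E D^8$ is
expanded, every term in which some sample index occurs exactly once
vanishes. This leaves $O(N^2)$ and $O(N^4)$ terms respectively, so
$\|S\|_4$ and $\|D\|_8$ are $O(N^{-1/2})$.

Since $\varepsilon$ is a convex combination of the $\xi^i$, we also
have $\E|\varepsilon|^4\le N\,\E|\xi^1|^4$. By H\"older's inequality,
\[
\|\varepsilon-S\|_2\le\|D\|_4\|S\|_4+\|D\|_8^2\|\varepsilon\|_4
=O(N^{-3/4}).
\]
Therefore $\sqrt N\|\varepsilon\|_2-\sqrt N\|S\|_2\to0$. Finally,
\eqref{eq:tilt} gives, for every $N$,
\begin{align*}
N\|S\|_2^2&=C\int\big|x-\tfrac{x_0}{2}\big|^2p_3(x)\,\ud x\\
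&=C\Big(\frac{|x_0+2\bar u|^2}{36}+\frac d3\Big).
\end{align*}
This proves the limit. At $x_0=0$ the last expression equals
$N\,\mse_{\MPPI}$ by \eqref{eq:main-mppi}.\qed

\end{document}
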